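\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PE}{\widetilde{\mathbb E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\las}{\operatorname{las}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The maximum $k$-colorable subgraph hierarchy and the fractional chromatic number: a tight linear bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every upper bound for the maximum $k$-colorable subgraph (M$k$CS) problem gives a lower bound on the chromatic number.
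Let $\Psi_t(G)$ be the bound obtained from level $t$ of the Lasserre hierarchy.
We determine, up to an absolute constant, the largest factor by which $\Psi_t(G)$ can exceed the fractional chromatic number $\chi_f(G)$. This factor is $\Theta(t)$.

For every graph and every level we prove $\Psi_t(G)\le Ct\,\psi_t(G)$, where $C$ is an absolute constant and $\psi_t(G)\le\chi_f(G)$ is the level-$t$ bound on the fractional chromatic number.
Conversely, for every $t$ and $\gamma<1/2$, the Kneser graphs $K(N,d)$ with $d\le\gamma N$ and $N$ sufficiently large satisfy $\Psi_t\ge t+1$.
Their fractional chromatic number can be arbitrarily close to two.
\end{abstract}

\section{Introduction} \label{sec:intro}

In the maximum $k$-colorable subgraph (M$k$CS) problem one colors as many vertices of a graph $G$ as possible with $k$ colors, giving different colors to adjacent vertices.
If a relaxation of this problem has value below the number of vertices $n$, then $\chi(G)>k$.
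Kuryatnikova, Sotirov and Vera~\cite{KSV} derive several semidefinite programming (SDP) relaxations of the M$k$CS problem and use them in this way.
On all but one of their test graphs they recover the bounds of Dukanovic and Rendl~\cite{DR}.
The exception is a Mycielski graph with chromatic number eight, where the bound goes up from three to four.
Further results on these relaxations appear in~\cite{SS,BS,CH}.
The experiments raise the question of how much can be gained on the chromatic number by tightening a relaxation of the M$k$CS problem.

The natural yardstick is the fractional chromatic number $\chi_f(G)$.
The Lov\'asz $\vartheta$-number of the complement~\cite{Lov79} and its usual strengthenings describe a single color class, so they never exceed $\chi_f(G)$.
Relaxations that describe all $k$ color classes jointly are not limited in this way.
Gvozdenovi\'c and Laurent~\cite{GL} make the distinction precise with two hierarchies, both derived from the Lasserre hierarchy for the stable set problem~\cite{Las,Lau}.
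The first one, $\psi_t(G)$, works with stable sets of $G$ and converges to $\chi_f(G)$.
The second one, $\Psi_t(G)$, works with stable sets of the Cartesian product $K_k\Box G$, that is, with the M$k$CS problem, and converges to $\chi(G)$.
They show that $\psi_t(G)\le\Psi_t(G)$.
The bound $\Psi_3(G)$ already dominates the bounds from~\cite{KSV}, see Section~\ref{sec:cons}.

Less is known about the distance between the two hierarchies.
Level $t$ is exact on graphs with $t$ vertices, so $\Psi_t/\chi_f$ can be of order $\log t$.
The covering theorem of Lov\'asz~\cite{Lov75} gives $\Psi_t(G)\le\chi(G)\le(1+\ln\alpha(G))\chi_f(G)$.
The work closest to ours is by Kothari and Manohar~\cite{KM}.
They use independent copies of a solution of the stable set relaxation to build a solution of a coloring relaxation.
Their formulation allows a vertex to have several colors, and their loss in the number of colors grows with $n$.
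Potechin and Xu~\cite{PX} treat the formulation with exactly one color per vertex, for dense random graphs.
To our knowledge, the published literature has no upper bound on $\Psi_t/\chi_f$ for general $t$ that is independent of the graph, and no lower bound that is polynomial in $t$.

The standard examples with $\chi$ much larger than $\chi_f$ are the Kneser graphs $K(N,d)$, $N\ge 2d$.
Their vertices are the $d$-subsets of an $N$-set, and disjoint subsets are adjacent.
They have $\chi_f=N/d$, while $\chi=N-2d+2$ by a topological argument of Lov\'asz~\cite{Lov78}.\\

\noindent \textbf{Outline and main results} \medskip

We show that the largest possible gain over the fractional chromatic number is linear in the level.
There is an absolute constant $C$ such that, for every $t\ge1$,
\begin{equation}\label{eq:main}
\frac{t+1}{2}\ \le\ \sup_G\frac{\Psi_t(G)}{\chi_f(G)}\ \le\ \sup_G\frac{\Psi_t(G)}{\psi_t(G)}\ \le\ Ct .
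\end{equation}
The upper bound compares the two hierarchies at the same level, and it makes no assumption on the graph.
Our constant $C$ is very large, and we do not try to optimize it.

For the upper bound, $O(t\psi_t(G))$ independent stable sets color each vertex with probability $1-e^{-\Omega(t)}$.
The difficulty is that the relaxation requires probability exactly one, while $n$ may be arbitrarily large.
We argue on the dual side.
From a sum of squares certificate of non-colorability we construct another certificate whose size, in a suitable seminorm, is smaller by a constant factor.
The same estimate shows that no certificate is small, so none exists.

The lower bound is attained on large Kneser graphs.
We consider the pseudo-probability that several correlated random sets receive distinct colors.
It extends to a bounded analytic function of each correlation parameter.
We show that if it is negligible for $s+1$ sets, then it is negligible for $s$ sets, which is absurd for $s=1$.
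No form of the Borsuk--Ulam theorem is used.\\

The rest of the paper has the following structure.
Section~\ref{sec:form} defines the hierarchies and states the two main theorems.
In Section~\ref{sec:sym} we use permutations of the colors to put certificates in a convenient form.
Section~\ref{sec:complete} contains the main estimate, and Section~\ref{sec:upper} derives the upper bound from it.
Kneser graphs are treated in Section~\ref{sec:kneser}.
Section~\ref{sec:cons} lists consequences, and Section~\ref{sec:conclusion} gives open questions.

\medskip\medskip

\noindent \textbf{Notation.}
We write $[m]=\{1,\dots,m\}$ and $(a)_b=a(a-1)\cdots(a-b+1)$.
The symmetric group on $[\kappa]$ is $S_\kappa$.
The inner product and the norm of a Euclidean space are $\ip{\cdot}{\cdot}$ and $|\cdot|$.
The indicator of a statement is $\mathbf 1[\cdot]$.

\section{Problem formulation} \label{sec:form}

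Let $G=(V,E)$ be a simple graph with $n\ge 1$ vertices, and let $\Gamma$ be a finite set of colors.
A \emph{partial coloring} is a map $\alpha$ from a set $\dom\alpha\subseteq V$ to $\Gamma$ that gives different colors to adjacent vertices.
We put $|\alpha|=|\dom\alpha|$, and call $\alpha$ \emph{complete} if $\dom\alpha=V$.
The set of partial colorings is $\Omega(\Gamma)$.
Its elements are the stable sets of $K_{|\Gamma|}\Box G$.

For $x\in\Omega(\Gamma)$, let $x_{v,c}=\mathbf 1[x(v)=c]$ and
\[
x^\alpha=\prod_{v\in\dom\alpha}x_{v,\alpha(v)},\qquad D_v(x)=1-\sum_{c\in\Gamma}x_{v,c}.
\]
Thus $D_v$ indicates that $v$ is uncolored.
The monomials $x^\alpha$, $\alpha\in\Omega(\Gamma)$, form a basis of the real functions on $\Omega(\Gamma)$.
Let $\cP_d$ be the span of those with $|\alpha|\le d$.
It is also the span of the functions that depend on at most $d$ vertices.
A function with values in a Euclidean space has \emph{degree $d$} if its coordinates lie in $\cP_d$.

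A \emph{pseudo-expectation of level $t$} is a linear map $L:\cP_{2t}\to\R$ with $L(1)=1$ and $L(f^2)\ge0$ for all $f\in\cP_t$.
These maps form the set $\cL_t(\Gamma)$.
For vector-valued $f$ of degree $t$, the expression $L(|f|^2)^{1/2}$ is a seminorm and satisfies the Cauchy--Schwarz inequality.
Since monomials are idempotent, $|L(x^\alpha)|\le1$ for $|\alpha|\le 2t$. Hence $\cL_t(\Gamma)$ is compact.

The level-$t$ Lasserre bound for the M$k$CS problem is
\[
\las_t(G,k)=\max_{L\in\cL_t([k])}L\Big(\sum_{v,c}x_{v,c}\Big)=n-\min_{L\in\cL_t([k])}\sum_{v}L(D_v).
\]
It is nondecreasing in $k$, and it is at most $n$ because $D_v=D_v^2$.
The two hierarchies of~\cite{GL} are
\begin{align*}
\Psi_t(G)&=\min\{k:\ \las_t(G,k)=n\},\\
\psi_t(G)&=\min\{1/p:\ p>0,\ L\in\cL_t([1]),\ L(x_{v,1})=p\text{ for all }v\in V\}.
\end{align*}
We have $1\le\psi_t(G)\le\chi_f(G)$ and $\psi_t(G)\le\Psi_t(G)\le\chi(G)$.

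If $L(D_v)=0$, then Cauchy--Schwarz gives $L(D_vf)=0$ for $f\in\cP_t$.
Hence $L((D_vx^\alpha)^2)=0$ for $|\alpha|\le t-1$, and a second application gives
\begin{equation}\label{eq:ideal}
L(D_vf)=0\quad\text{for all }f\in\cP_{2t-1}.
\end{equation}
So $\Psi_t(G)$ is also the smallest $k$ for which the usual sum of squares relaxation of $k$-colorability is feasible in degree $2t$, with exactly one color per vertex.

Our main results are the following.

\begin{theorem}\label{thm:upper}
For every graph $G$ and every $t\ge1$ we have $\Psi_t(G)\le Ct\,\psi_t(G)$, where $C=10^{33}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $t\ge1$ and $0<\gamma<1/2$ there is an $N_0$ such that $\Psi_t(K(N,d))\ge t+1$ whenever $N\ge N_0$ and $1\le d\le\gamma N$.
\end{theorem}

Taking $d=\lfloor\gamma N\rfloor$ with $\gamma$ close to $1/2$ gives~\eqref{eq:main}.

We will combine pseudo-expectations as if they were independent random variables.
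Let $y^1,\dots,y^b$ be partial colorings, called \emph{inputs}, each with its own pseudo-expectation of level $t$.
Let $\xi$ be an ordinary random variable with finitely many values.
We denote by $\PE$ the tensor product of these pseudo-expectations and the expectation over $\xi$.
It is defined on the functions of degree $2t$ in each input.
A \emph{local rule} assigns to each vertex $v$ a color or no color, depending only on $v$, $\xi$ and the states of $v$ in the inputs.
We require that the output is always a partial coloring.

\begin{lemma}\label{lem:local}
If $f$ has degree $t$ in each input, then $\PE|f|^2\ge0$.
If $x$ is the output of a local rule, then $f\mapsto\PE f(x)$ is a pseudo-expectation of level $t$.
\end{lemma}
\begin{proof}
The first claim holds because a Kronecker product of positive semidefinite matrices is positive semidefinite.
If $f$ depends only on the vertices in $W$, then $f(x)$ depends only on these vertices in each input.
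This gives the second claim.
\end{proof}

\section{Symmetry reduction on colors} \label{sec:sym}

In this section we describe symmetric certificates for $\las_t(G,k)<n$ and prove three facts about them.
Until the end of Section~\ref{sec:upper} we fix $G$ and $t$, and put
\begin{equation}\label{eq:param}
\delta=10^{-15},\qquad m=\lceil35\psi_t(G)\rceil,\qquad r=5t/\delta^2,\qquad \kappa=r+2t .
\end{equation}
The color set is $[\kappa]\times[m]$.
We say that the color $(i,c)$ belongs to \emph{palette} $i$, and write $B(\alpha)$ for the set of palettes used by $\alpha$.
We distinguish the palettes
\[
A=[t],\qquad R=\{t+1,\dots,t+r\}.
\]
The remaining $t$ palettes are spare.
The group $S_\kappa$ acts on partial colorings by permuting the palettes.

\subsection{Certificates}

Let $\cI_d$ be the span of the functions $D_vf$ with $v\in V$ and $f\in\cP_{d-1}$.
For a positive integer $h$, let $\cU$ be the space of functions $S_\kappa\to\R^h$, with the $L^2$ inner product for the uniform probability measure.
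The group acts on $\cU$ by the isometries $(\tau f)(\pi)=f(\pi\tau)$.
A \emph{certificate} is a function $q=\sum_{|\alpha|\le t}q_\alpha x^\alpha$ with coefficients in $\cU$ such that
\begin{equation}\label{eq:cert}
|q|^2+1\in\cI_{2t}\qquad\text{and}\qquad q(\tau x)=\tau q(x)\quad\text{for all }\tau\in S_\kappa .
\end{equation}
The second condition is equivalent to $q_{\tau\alpha}=\tau q_\alpha$.
We put $q_\alpha=0$ for $|\alpha|>t$.

\begin{lemma}\label{lem:dual}
If $\las_t(G,\kappa m)<n$, then a certificate exists for some $h$.
\end{lemma}
\begin{proof}
The uniform distribution on all partial colorings has a positive definite moment matrix.
So the SDP is strictly feasible, and its dual optimum is attained with no gap.
With $\eta=n-\las_t(G,\kappa m)>0$ we obtain $\eta^{-1}\sum_vD_v-1=|q^0|^2$ for some $q^0$ of degree $t$ with values in $\R^h$.
Define $q(x)(\pi)=q^0(\pi x)$.
\end{proof}

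We now expand $|q|^2$ in multilinear forms.
A \emph{flag} is a nonempty subset of $\{1,2\}$.
Let $s\le2t$, let $\phi=(\phi_1,\dots,\phi_s)$ be flags, and let $\alpha$ be a partial coloring of an ordered list of $s$ distinct vertices $v_1,\dots,v_s$.
For $i=1,2$, let $\alpha^i$ be the restriction of $\alpha$ to $\{v_a: i\in\phi_a\}$, and put
\[
g(\alpha,\phi)=\ip{q_{\alpha^1}}{q_{\alpha^2}} .
\]
The coefficient of $x^\alpha$ in $|q|^2$ is $\sigma_\alpha=\sum_\phi g(\alpha,\phi)$.

The numbers $g(\alpha,\phi)$ and $\sigma_\alpha$ do not change when the palettes are permuted, and $\alpha$ uses at most $2t\le\kappa$ palettes.
So we may define them for palettes from an \emph{arbitrary} finite set, by renaming the palettes of $\alpha$ injectively into $[\kappa]$.
An \emph{array} $Y$ has a real entry $Y(v,c)$ for each vertex $v$ and each color $c$ of these palettes.
We identify a partial coloring with its $0/1$ array. Define
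\[
\Lambda_\phi(Y_1,\dots,Y_s)=\sum_{v_1,\dots,v_s\text{ distinct}}\ \ \sum_{\alpha:\ \dom\alpha=\{v_1,\dots,v_s\}}g(\alpha,\phi)\prod_{a=1}^sY_a(v_a,\alpha(v_a)).
\]

The first fact is that the identity in~\eqref{eq:cert} remains valid with any number of palettes.

\begin{lemma}\label{lem:extend}
Suppose that the vertices choose colors independently, from any finite set of palettes, and that the result is always a complete coloring.
Let $X(v,c)$ be the probability that $v$ chooses $c$. Then every certificate satisfies
\[
\sum_{s=0}^{2t}\frac1{s!}\sum_{\phi_1,\dots,\phi_s}\Lambda_\phi(X,\dots,X)=-1 .
\]
\end{lemma}
\begin{proof}
Let $f=\sum_\alpha f_\alpha x^\alpha\in\cP_{2t}$ be invariant under $S_\kappa$, and extend its coefficients to arbitrary palettes as above.
For a complete coloring $w$ put $\tilde f(w)=\sum_{|W|\le2t}f_{w|_W}$.
We claim that $\tilde f(w)=0$ if $f\in\cI_{2t}$.

By linearity we may assume that $f=D_v\sum_{\tau\in S_\kappa}x^{\tau\beta}$ with $|\beta|\le2t-1$.
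All monomials of $f$ are supported on $W_0=\dom\beta\cup\{v\}$.
Since $|W_0|\le\kappa$, we can rename the palettes of $w|_{W_0}$ injectively into $[\kappa]$.
Then $\tilde f(w)$ is the value of $f$ at the renamed partial coloring.
This value is zero because $v$ is colored.

The claim for $f=|q|^2+1$ gives $\sum_{|W|\le 2t}\sigma_{w|_W}=-1$.
Now take the expectation over $w$.
\end{proof}

We measure a certificate on the $t$ palettes in $A$ only:
\[
M(q)=\max\{L(|q|^2):\ L\in\cL_t(A\times[m])\},
\]
where $q$ is restricted to $\Omega(A\times[m])$. Clearly $M(q)\ge0$.
The second fact is that a few more palettes cost only an exponential factor.

\begin{lemma}\label{lem:3t}
If $H\subseteq[\kappa]$, $|H|\le3t$ and $L\in\cL_t(H\times[m])$, then $L(|q|^2)\le27^{2t}M(q)$.
\end{lemma}
\begin{proof}
Let $x|_{B}$ be obtained from $x$ by uncoloring the vertices whose palette is not in $B$.
By inclusion--exclusion, for $x\in\Omega(H\times[m])$,
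\[
q(x)=\sum_{B\subseteq H,\ |B|\le t}\ \sum_{B'\subseteq B}(-1)^{|B\setminus B'|}q(x|_{B'}).
\]
There are at most $3^{3t}$ terms.
Each $B'$ can be moved into $A$ by a permutation, so $L(|q(x|_{B'})|^2)\le M(q)$ by~\eqref{eq:cert} and Lemma~\ref{lem:local}.
The triangle inequality completes the proof.
\end{proof}

\subsection{A projection that forgets palettes}

For $B\subseteq[\kappa]$, let $\cU_B\subseteq\cU$ consist of the functions that depend only on $\pi|_B$.
These are the functions fixed by the pointwise stabilizer of $B$.
Hence $q_\alpha\in\cU_{B(\alpha)}$ for every certificate.
Let $\cW$ be the sum of the spaces $\cU_B$ with $B\subseteq A\cup R$ and $|B|\le t$.

The third fact is a quantitative statement about low-degree functions of injections.
It is related to the linear independence behind Razborov's degree bound for the pigeonhole principle~\cite{Raz}.

\begin{lemma}\label{lem:proj}
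There is a linear map $\Pi:\cW\to\cU_A$ of norm at most $8^t$ with the following properties.
It is the identity on $\cU_A$, it commutes with the permutations of $A$, and $\Pi(\cU_B)\subseteq\cU_{A\cap B}$ for all $B\subseteq A\cup R$ with $|B|\le t$.
\end{lemma}
\begin{proof}
For $|J|\le t$, let $\cU^0_J$ be the orthogonal complement of $\sum_{J'\subsetneq J}\cU_{J'}$ in $\cU_J$.
Then $\cU_B=\sum_{J\subseteq B}\cU_J^0$.
We first show that for $f\in\cU^0_J$ and $f'\in\cU_{J'}$ with $|J|,|J'|\le t$,
\begin{equation}\label{eq:angle}
|\ip{f}{f'}|\le\frac{(b)_a}{(\kappa-|J'|)_a}\,|f|\,|f'|,\qquad a=|J\setminus J'|,\quad b=|J'\setminus J| .
\end{equation}
Write $f(\pi)=\varphi(\pi|_J)$, and extend $\varphi$ by zero to non-injective tuples.
Since $f\in\cU_J^0$, the sum of $\varphi$ over any one coordinate is zero.
Therefore
\begin{align*}
\E\big[f\,\big|\,\pi|_{J'}\big]
&=\frac{1}{(\kappa-|J'|)_a}\sum_{w\in([\kappa]\setminus\pi(J'))^{a}}\varphi(w,\pi|_{J\cap J'})\\
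&=\frac{(-1)^a}{(\kappa-|J'|)_a}\sum_{w\in\pi(J')^{a}}\varphi(w,\pi|_{J\cap J'}).
\end{align*}
Only the $(b)_a$ injective tuples $w$ in $\pi(J'\setminus J)$ contribute to the last sum.
Each of these terms, as a function of $\pi$, has norm $|f|$.
This proves~\eqref{eq:angle}.
In particular, $\cU_J^0\perp\cU_{J'}^0$ if $|J|\ne|J'|$.

Now let $f=\sum_Jf_J$, where $f_J\in\cU_J^0$ and $J$ ranges over the subsets of $A\cup R$ of size at most $t$.
Fix such a $J$, let $s=|J|$, and put $f^{(s)}=\sum_{|J'|=s}f_{J'}$.
By orthogonality $|f^{(s)}|\le|f|$.
Choose distinct spare palettes $j^*$ for $j\in J$, and let
\[
\Delta=\prod_{j\in J}\big(1-(j\ j^*)\big),
\]
where $(j\ j^*)$ is a transposition. The factors commute.
If $|J'|=s$ and $J'\ne J$, then the factor of any $j\in J\setminus J'$ annihilates $f_{J'}$.
Thus $\Delta f^{(s)}=\Delta f_J$.
Expanding $\Delta$, and using~\eqref{eq:angle} and $\kappa\ge4t$, we get
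\[
\ip{f_J}{\Delta f_J}\ge|f_J|^2\Big(1-\sum_{a=1}^s\binom sa\frac{a!}{(\kappa-s)_a}\Big)
\ge|f_J|^2\Big(1-\sum_{a\ge1}3^{-a}\Big)=\tfrac12|f_J|^2 .
\]
Hence $|f_J|\le2|\Delta f^{(s)}|\le2^{t+1}|f|$.

It follows that $\cW$ is the direct sum of the spaces $\cU^0_J$.
Define $\Pi f=\sum_{J\subseteq A}f_J$.
Its norm is at most $2^t\cdot2^{t+1}\le8^t$.
The other properties follow from the uniqueness of the decomposition.
\end{proof}

\section{Completing a partial coloring} \label{sec:complete}

In this section we start from a partial coloring with palettes in $A$, and color the remaining vertices with palettes in $R$.
We show that a certificate can hardly distinguish a truncated version of this procedure from a complete coloring.

\begin{lemma}\label{lem:sample}
There is an $L^0\in\cL_t([m])$ with $L^0(y_{v,c})=(1-\delta)/m$ for all $v\in V$ and $c\in[m]$.
\end{lemma}
\begin{proof}
Take $m$ stable sets as inputs, each with a pseudo-expectation that has all marginals equal to $p=1/\psi_t(G)$.
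Each vertex chooses a uniformly random index among the inputs that contain it, if there are any.
By symmetry it gets each color with pseudo-probability $(1-(1-p)^m)/m$.
Since $(1-p)^m\le e^{-35}<\delta$, we reach the stated value by uncoloring vertices at random.
This is a local rule.
\end{proof}

\subsection{The truncated completion}

Fix a certificate $q$ and some $L\in\cL_t(A\times[m])$.
Our inputs are $z\in\Omega(A\times[m])$, with pseudo-expectation $L$, and the \emph{samples} $y^j\in\Omega([m])$, $j\in R$, each with pseudo-expectation $L^0$.
Put
\[
u^j_v=D_v(y^j),\qquad\bar u_v=\frac1r\sum_{j\in R}u_v^j .
\]
Then $\PE u_v^j=\delta$.

Each vertex $v$ draws indices $j_{v,1},\dots,j_{v,t+1}$ uniformly from $R$, and all draws are independent.
A vertex colored by $z$ keeps its color.
Any other vertex inspects the samples with these indices in order.
If $y^j$ is the first one that colors $v$, then $v$ receives the color $(j,y^j(v))$.
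The indicator that $v$ receives $(j,c)$ after exactly $\ell$ failures is $D_v(z)w^\ell_{v,j,c}$, where
\[
w^\ell_{v,j,c}=u_v^{j_{v,1}}\cdots u_v^{j_{v,\ell}}\ \mathbf 1[j_{v,\ell+1}=j]\ y^j_{v,c},\qquad0\le\ell\le t .
\]
With a formal variable $\zeta$, substitute in the monomial expansion of $q$
\begin{equation}\label{eq:subst}
x_{v,(i,c)}=z_{v,(i,c)}\quad(i\in A),\qquad
x_{v,(j,c)}=D_v(z)\sum_{\ell=0}^t\zeta^\ell w^\ell_{v,j,c}\quad(j\in R),
\end{equation}
and zero for the spare palettes.
Let $\hat q$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^t$.
In other words, we keep a monomial of $q$ only if its vertices fail at most $t$ times \emph{in total}.
The function $\hat q$ has values in $\cW$ and degree $t$ in each input.

\begin{proposition}\label{prop:key}
We have $\PE|\hat q|^2\le-1+100^{-t}M(q)$.
\end{proposition}

The rest of this section proves the proposition.

\subsection{Bounds on the multilinear forms}

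\begin{lemma}\label{lem:multi}
Let $1\le s\le2t$, and let $Y_1,\dots,Y_s$ be outputs of local rules on common inputs, with palettes in a fixed set of size at most $3t$.
Suppose that $Y_a$ and $Y_b$ never give the same color to adjacent vertices, for any $a,b\in[s]$.
Then for all flags $\phi$,
\[
\frac1{s!}\big|\PE\,\Lambda_\phi(Y_1,\dots,Y_s)\big|\le(3\cdot60\cdot27)^{2t}M(q).
\]
\end{lemma}
\begin{proof}
Rename the palettes into $[\kappa]$.
Fix flags $\phi'$ and a point $\theta\in[0,1/s]^s$.
Let each vertex independently choose the index $a\in[s]$ with probability $\theta_a$, and no index with the remaining probability.
For $i=1,2$ define $x^{(i)}$ as follows: a vertex that chose an index $a$ with $i\in\phi'_a$ has its state from $Y_a$, and all other vertices are uncolored.
By assumption these are local rules.
Put
\[
F(\theta)=\PE\,\ip{q(x^{(1)})}{q(x^{(2)})} .
\]
This is a polynomial in $\theta$ of degree at most $d=2t$.
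By Cauchy--Schwarz and Lemma~\ref{lem:3t}, we have $|F|\le M':=27^{d}M(q)$ on $[0,1/s]^s$.
The coefficient of $\theta_1\cdots\theta_s$ in $F$ is
\begin{equation}\label{eq:coef}
c(\phi')=\sum_{\phi:\ \emptyset\ne\phi_a\subseteq\phi'_a\ (a\in[s])}\PE\,\Lambda_\phi(Y_1,\dots,Y_s).
\end{equation}

Consider a univariate polynomial of degree at most $d$ that is bounded by one on $[0,1]$.
Lagrange interpolation at the points $i/d$ shows that its coefficients have absolute value at most
$\sum_{i=0}^d\frac{2^dd^d}{i!(d-i)!}\le(4e)^d$.
We apply this to $\lambda\mapsto F(\lambda\theta)$.
It follows that the homogeneous part $F_s$ of degree $s$ satisfies $|F_s|\le(4e)^dM'$ on $[0,1/s]^s$.
If $1_U$ is the incidence vector of $U\subseteq[s]$, then
\[
c(\phi')=s^s\sum_{U\subseteq[s]}(-1)^{s-|U|}F_s(1_U/s).
\]
Hence $|c(\phi')|/s!\le(2e)^s(4e)^dM'\le60^dM'$.
Finally, M\"obius inversion of~\eqref{eq:coef} writes $\PE\Lambda_\phi(Y_1,\dots,Y_s)$ as a signed sum of at most $3^s$ numbers $c(\phi')$.
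\end{proof}

We add one \emph{overflow palette} $*_v$ for each vertex $v$, and define the following arrays.
All entries that are not listed are zero.
\begin{align*}
Z(v,(i,c))&=z_{v,(i,c)}, && i\in A,\\
P^\ell(v,(j,c))&=D_v(z)\,(\bar u_v)^\ell\,y^j_{v,c}/r, && j\in R,\ \ell\ge0,\\
Q^\ell(v,(*_v,c))&=D_v(z)\,(\bar u_v)^\ell/m, && \ell\ge1 .
\end{align*}
The \emph{length} of $Z$ is zero, and the length of $P^\ell$ and of $Q^\ell$ is $\ell$.

A \emph{pattern} $\omega$ consists of a number $s\in\{0,\dots,2t\}$, flags $\phi_1,\dots,\phi_s$, and a choice of arrays $Y_1,\dots,Y_s$ from the list $Z,P^0,P^1,\dots,Q^1,Q^2,\dots$.
We call the indices $a\in[s]$ its \emph{slots}.
Let $\ell(\omega)$ be the sum of the lengths of its arrays, and let $o(\omega)$ be the number of slots that hold an array $Q^\ell$.
Put
\[
T(\omega)=\frac1{s!}\,\PE\,\Lambda_\phi(Y_1,\dots,Y_s).
\]

\begin{lemma}\label{lem:decay}
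If $1\le\ell(\omega)\le3t$, then $|T(\omega)|\le10^{8t}(2\delta)^{\ell(\omega)}M(q)$.
\end{lemma}
\begin{proof}
We rewrite each slot as an average of partial colorings.

First consider a slot $a$ that holds an array $Q^\ell$.
In each term of $\Lambda_\phi$, the vertex $v_a$ is the only one with palette $*_{v_a}$.
So we may replace this palette by a palette $*_a$ that depends only on the slot.
We add a new input $y^{*_a}$ with pseudo-expectation $L^0$, used in this slot only.
By Lemma~\ref{lem:sample}, we may replace the factor $1/m$ by $y^{*_a}_{v,c}/(1-\delta)$.

Next, in each slot of length $\ell$, write $(\bar u_v)^\ell$ as the average of $u_v^{j_1}\cdots u_v^{j_\ell}$ over independent uniform $j_1,\dots,j_\ell\in R$.
We call these the \emph{failure indices}.
In a slot that holds $P^\ell$, the factor $1/r$ is an average over one more uniform index $j\in R$, which selects the palette.
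We call it a \emph{success index}.
By multilinearity, $T(\omega)$ is an average over all these indices.
They are independent, and there are $\ell(\omega)$ failure indices and at most $2t$ success indices.

Fix the indices. Call a failure index \emph{unique} if it differs from all other indices, and let $U$ be the number of unique ones.
If $j$ is unique and belongs to slot $a$, then the sample $y^j$ enters each term only through the factor $u^j_{v_a}$.
So we may delete this factor and multiply by $\delta$.

After these deletions, and apart from the factors $1/(1-\delta)$, each slot holds the output of a local rule.
Together they use at most $t+s\le3t$ palettes.
All colors in a given palette are copied from one input, so the hypothesis of Lemma~\ref{lem:multi} holds.
Thus
\[
|T(\omega)|\le(2\cdot3\cdot60\cdot27)^{2t}M(q)\,\E\delta^U\le10^{8t}M(q)\,\E\delta^U .
\]

To bound $\E\delta^U$, reveal the success indices first, and then the failure indices one by one.
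Call a failure index a \emph{repeat} if it equals an index revealed earlier.
Given the past, this has probability at most $5t/r=\delta^2$.
Let $\rho$ be the number of repeats.
A failure index that is not unique is either a repeat or the first occurrence of a value that is repeated later.
Hence $U\ge\ell(\omega)-2\rho$, and
\[
\E\delta^U\le\delta^{\ell(\omega)}\,\E\delta^{-2\rho}\le\delta^{\ell(\omega)}(1+\delta^2\cdot\delta^{-2})^{\ell(\omega)}=(2\delta)^{\ell(\omega)} .\qedhere
\]
\end{proof}

\subsection{Comparison with a complete coloring}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We expand both $\PE|\hat q|^2$ and $-1$ in patterns.

For a fixed vertex $v$, at most one of the indicators $z_{v,(i,c)}$ and $D_v(z)w^\ell_{v,j,c}$ equals one.
So in a nonzero product of two terms of $\hat q$, a common vertex carries the same indicator in both.
We let its flag record which of the two terms contain a vertex.
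Averaging over the draws $j_{v,b}$, which are independent for different vertices, turns $D_v(z)w^\ell_{v,j,c}$ into $P^\ell(v,(j,c))$.
Therefore
\begin{equation}\label{eq:expa}
\PE|\hat q|^2=\sum_\omega a_\omega T(\omega).
\end{equation}
Here $a_\omega=1$ if $o(\omega)=0$ and, for both $i=1,2$, the slots whose flag contains $i$ have total length at most $t$.
Otherwise $a_\omega=0$.

Now fix values of the inputs and a number $\zeta\in[0,1)$. Put
\[
X=Z+\sum_{\ell\ge0}\zeta^\ell P^\ell+(1-\zeta)\sum_{\ell\ge1}\zeta^{\ell-1}Q^\ell .
\]
The entries of $X$ are nonnegative, and those of each vertex sum to one.
This is clear if $z$ colors $v$. Otherwise the sum is
\[
\frac{1-\bar u_v}{1-\zeta\bar u_v}+\frac{(1-\zeta)\bar u_v}{1-\zeta\bar u_v}=1 .
\]
Adjacent vertices never both have a positive entry for the same color, so Lemma~\ref{lem:extend} applies to $X$.
We expand its identity as a power series in $\zeta$.
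The pattern $\omega$ appears with the weight
\[
W_\omega(\zeta)=\zeta^{\ell(\omega)-o(\omega)}(1-\zeta)^{o(\omega)},
\]
and each power of $\zeta$ involves finitely many patterns.
Add up the coefficients of $\zeta^0,\dots,\zeta^t$.
The resulting identity holds for all values of the inputs, so we may apply $\PE$. This gives
\begin{equation}\label{eq:expb}
-1=\sum_\omega b_\omega T(\omega),
\end{equation}
where $b_\omega$ is the sum of the coefficients of $\zeta^0,\dots,\zeta^t$ in $W_\omega$.

If $\ell(\omega)\le t$, then $b_\omega=W_\omega(1)=\mathbf 1[o(\omega)=0]=a_\omega$.
If $\ell(\omega)>3t$, then $a_\omega=0$, and $b_\omega=0$ because $o(\omega)\le2t$.
In the remaining cases $|a_\omega-b_\omega|\le4^t$.
The number of patterns with $\ell(\omega)\le3t$ is at most
\[
\sum_{s=0}^{2t}9^s\binom{3t+s}{s}\le2\cdot81^t\cdot32^t\le10^{4t}.
\]
Subtracting~\eqref{eq:expb} from~\eqref{eq:expa} and using Lemma~\ref{lem:decay}, we obtain
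\[
\PE|\hat q|^2+1\le4^t\cdot10^{4t}\cdot10^{8t}(2\delta)^tM(q)=(0.008)^tM(q).\qedhere
\]
\end{proof}

\section{The upper bound} \label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}.
We turn the truncated completion of a certificate into a new, smaller certificate.

\begin{proposition}\label{prop:contract}
For every certificate $q$ there is a certificate $q'$ with
\[
M(q')\le64^t\big(-1+100^{-t}M(q)\big).
\]
\end{proposition}
\begin{proof}
Let $\bar q(z)$ be obtained from $\hat q$ by applying the pseudo-expectations of the samples and averaging over the draws $j_{v,b}$.
It does not depend on $L$. By~\eqref{eq:subst},
\[
\bar q(z)=\sum_{\beta,\beta'}p_{\beta'}\,q_{\beta\cup\beta'}\,z^\beta\prod_{v\in\dom\beta'}D_v(z).
\]
Here $\beta$ has palettes in $A$, $\beta'$ has palettes in $R$, their domains are disjoint, and $|\beta|+|\beta'|\le t$.
The real number $p_{\beta'}$ depends only on $\beta'$, and $p_\emptyset=1$.

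For a set $W\subseteq V\setminus\dom\beta$ with $|\beta|+|W|\le t$, define
\[
b_{\beta,W}=\sum_{\beta':\ \dom\beta'=W}p_{\beta'}\,\Pi q_{\beta\cup\beta'} .
\]
By Lemma~\ref{lem:proj}, for every permutation $\tau$ of $A$,
\begin{equation}\label{eq:b}
b_{\beta,\emptyset}=q_\beta,\qquad b_{\beta,W}\in\cU_{B(\beta)},\qquad b_{\tau\beta,W}=\tau b_{\beta,W}.
\end{equation}
Every partial coloring of at most $t$ vertices has the form $\tau\beta$, with $\tau\in S_\kappa$ and $B(\beta)\subseteq A$.
We extend the definition by $b_{\tau\beta,W}=\tau b_{\beta,W}$.
To see that this is well defined, suppose that $\tau_1\beta_1=\tau_2\beta_2$.
Then $\tau_2^{-1}\tau_1$ agrees on $B(\beta_1)$ with a permutation of $A$.
So~\eqref{eq:b} gives $\tau_2^{-1}\tau_1b_{\beta_1,W}=b_{\beta_2,W}$.

Now let $\beta$ have arbitrary palettes in $[\kappa]$, and put
\[
q'(x)=\sum_{\beta,W}b_{\beta,W}\,x^\beta\prod_{v\in W}D_v(x).
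\]
This function has degree $t$ and satisfies $q'(\tau x)=\tau q'(x)$.
The terms with $W=\emptyset$ add up to $q$, so the coordinates of $q'-q$ lie in $\cI_t$.
Hence $|q'|^2-|q|^2=\ip{q'-q}{q'+q}\in\cI_{2t}$, and $q'$ is a certificate.

On $\Omega(A\times[m])$ we have $q'=\Pi\bar q$.
Choose $L\in\cL_t(A\times[m])$ with $M(q')=L(|\Pi\bar q|^2)$.
The quadratic form $64^t|f|^2-|\Pi f|^2$ on $\cW$ is a sum of squares of linear forms, so $M(q')\le64^tL(|\bar q|^2)$.
By Lemma~\ref{lem:local},
\[
0\le\PE|\hat q-\bar q|^2=\PE|\hat q|^2-L(|\bar q|^2).
\]
Proposition~\ref{prop:key}, applied with this $L$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $\las_t(G,\kappa m)<n$. By Lemma~\ref{lem:dual} a certificate exists.
Since $M(q')\ge0$, Proposition~\ref{prop:contract} shows that every certificate $q$ has $M(q)\ge100^t$.
It also gives a certificate with $M(q')\le0.64\,M(q)$.
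Repeating this step leads to a contradiction.
Thus, by~\eqref{eq:param},
\[
\Psi_t(G)\le\kappa m\le(5\cdot10^{30}+2)\,t\cdot36\,\psi_t(G)\le10^{33}\,t\,\psi_t(G).\qedhere
\]
\end{proof}

\begin{remark}
The value $\psi_t(G)$ enters only through Lemma~\ref{lem:sample}.
So the proof also shows the following.
If some $L\in\cL_t([m])$ satisfies $L(D_v)\le\delta$ for every vertex $v$, then $\las_t(G,k)=n$ for some $k=O(tm)$.
Indeed, permuting the colors and uncoloring vertices at random turns such an $L$ into $L^0$.
\end{remark}

\section{The lower bound for Kneser graphs} \label{sec:kneser}

In this section we prove Theorem~\ref{thm:lower}.
The argument is inspired by the analyticity of invariant positive definite kernels in infinite dimension, which goes back to Schoenberg~\cite{Sch}.
We prove what we need directly.

Fix $t$, $\gamma$ and a number $p$ with $\gamma<p<1/2$.
Suppose that the theorem fails.
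Then for infinitely many $N$ there are $d=d_N\le\gamma N$ and $L_N\in\cL_t([t])$ for the graph $K(N,d)$, with $L_N(D_v)=0$ for all $v$.
All limits below are taken along these $N$.

For $X\subseteq[N]$ and $i\in[t]$ we define $f_i(X)\in\cP_1$.
If $|X|\ge d$, then $f_i(X)=x_{v,i}$, where the vertex $v$ consists of the $d$ smallest elements of $X$.
Otherwise $f_i(X)=0$.

A \emph{coupling of $s$ bits} is a probability distribution $\nu$ on $\{0,1\}^s$ under which each bit equals one with probability $p$.
Let $\mathcal D_s$ be the set of couplings with full support.
A coupling defines random sets $X_1,\dots,X_s\subseteq[N]$: each element of $[N]$ draws its membership vector independently from $\nu$.
For $1\le s\le t+1$, put
\[
\varrho_N(\nu)=\E\sum_{i_1,\dots,i_s\in[t]\text{ distinct}}L_N\big(f_{i_1}(X_1)\cdots f_{i_s}(X_s)\big).
\]
We call $\nu$ \emph{null} if $\varrho_N(\nu)\to0$.

\begin{lemma}\label{lem:analytic}
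Let $2\le s\le t+1$.
Let $\nu_\lambda$ be couplings of $s$ bits that depend affinely on $\lambda$ in a real interval $I$.
Suppose that for some $a\in[s]$ the following holds: the joint law of the bits other than $a$ does not depend on $\lambda$, and under no $\nu_\lambda$ is bit $a$ almost surely a function of the other bits.
If $\nu_\lambda$ is null for all $\lambda$ in a subinterval of positive length, then it is null for all $\lambda\in I$.
\end{lemma}
\begin{proof}
Assume that $a=s$, and let $\nu'$ be the law of $b'=(b_1,\dots,b_{s-1})$.
Put $\varphi(b)=(b-p)/\sqrt{p(1-p)}$ and
\[
h_\lambda(b')=\E_{\nu_\lambda}[\varphi(b_s)\mid b'] .
\]
On the support of $\nu'$ this is affine in $\lambda$, so it extends to complex $\lambda$.
It has mean zero for every $\lambda$.
The set $O=\{\lambda\in\mathbb C:\ \E_{\nu'}|h_\lambda|^2<1\}$ is open and convex.
It contains $I$, because $\E\varphi(b_s)^2=1$ and $b_s$ is not a function of $b'$.
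We show that the polynomials $\lambda\mapsto\varrho_N(\nu_\lambda)$ are bounded by $t^s$ on $O$.

Let $\mathcal H$ be the Euclidean space obtained from $\cP_t$ with the form $L_N(fg)$, after factoring out the null vectors.
Fix $i_1,\dots,i_s$, and regard
\[
F=f_{i_1}(X_1)\cdots f_{i_{s-1}}(X_{s-1})\qquad\text{and}\qquad f_{i_s}(X_s)
\]
as random vectors in $\mathcal H$.
This is possible because $s-1\le t$, and both have norm at most one.
Let $(b'^{\,j},b^j_s)$ be the membership vector of $j\in[N]$.
The Fourier expansion for the $p$-biased measure is
\[
f_{i_s}(X_s)=\sum_{S\subseteq[N]}g_S\prod_{j\in S}\varphi(b_s^j),\qquad g_S\in\mathcal H,\quad\sum_S|g_S|^2\le1 .
\]
So the corresponding term of $\varrho_N(\nu_\lambda)$ equals
\[
\sum_{S\subseteq[N]}\Big\langle\E\Big[F\prod_{j\in S}h_\lambda(b'^{\,j})\Big],\ g_S\Big\rangle ,
\]
where the inner product is extended bilinearly when $\lambda$ is complex.
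For $\lambda\in O$, the functions $\prod_{j\in S}h_\lambda(b'^{\,j})$ are pairwise orthogonal and have norm at most one.
By the Bessel and Cauchy--Schwarz inequalities, the sum has absolute value at most one.
This proves the bound.

By Vitali's theorem, a uniformly bounded sequence of holomorphic functions on $O$ that tends to zero on a segment tends to zero on all of $O$.
\end{proof}

\begin{lemma}\label{lem:open}
Let $1\le s\le t+1$.
If all couplings in a nonempty relatively open subset of $\mathcal D_s$ are null, then all couplings in $\mathcal D_s$ are null.
\end{lemma}
\begin{proof}
The set $\mathcal D_1$ is a single point, so let $s\ge2$.
With respect to the independent coupling, every coupling has a density
\[
1+\sum_{T\subseteq[s],\ |T|\ge2}c_T\prod_{a\in T}\varphi(b_a).
\]
In the coordinates $c_T$, the set $\mathcal D_s$ is open and convex.
Changing one coordinate $c_T$ preserves the law of the bits other than $a$, for any $a\in T$.
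So Lemma~\ref{lem:analytic} applies to every axis-parallel segment in $\mathcal D_s$.

Let $\mathcal N$ be the interior of the set of null couplings in $\mathcal D_s$.
An open axis-parallel box in $\mathcal D_s$ that meets $\mathcal N$ contains a smaller box of null couplings.
Extending the smaller box one coordinate at a time shows that the whole box lies in $\mathcal N$.
Thus $\mathcal N$ is nonempty, open and closed in $\mathcal D_s$, and so $\mathcal N=\mathcal D_s$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $1\le s\le t$. If all couplings in $\mathcal D_{s+1}$ are null, then so are all couplings in $\mathcal D_s$.
\end{lemma}
\begin{proof}
Consider the couplings $\nu\in\mathcal D_s$ with $\nu(0)>p$, where $0$ is the all-zero vector.
They form a relatively open set.
It is nonempty, because the coupling in which all bits are equal has $\nu(0)=1-p>p$, and this coupling lies in the closure of $\mathcal D_s$.
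By Lemma~\ref{lem:open} it is enough to show that each such $\nu$ is null.

For $\lambda\in[0,1]$ define a coupling $\nu_\lambda$ of $s+1$ bits.
Draw the first $s$ bits $b'$ from $\nu$, and let the last bit be one with probability
\[
(1-\lambda)p+\lambda p\,\mathbf 1[b'=0]/\nu(0).
\]
For $b'=0$ this probability lies strictly between zero and one, so the last bit is never a function of $b'$.
For $\lambda<1$ we have $\nu_\lambda\in\mathcal D_{s+1}$.
By Lemma~\ref{lem:analytic}, $\nu_1$ is null as well.

Under $\nu_1$, the set $X_{s+1}$ is disjoint from $X_1,\dots,X_s$.
By the definition of the Kneser graph, $f_i(X_a)f_i(X_{s+1})=0$ for all $i\in[t]$ and $a\in[s]$.
If $|X_{s+1}|\ge d$, then~\eqref{eq:ideal} gives
\[
L_N\Big(\prod_{a=1}^sf_{i_a}(X_a)\Big)=\sum_{i\notin\{i_1,\dots,i_s\}}L_N\Big(f_i(X_{s+1})\prod_{a=1}^sf_{i_a}(X_a)\Big).
\]
Since $d\le\gamma N$ and $\gamma<p$, the probability that $|X_{s+1}|<d$ tends to zero.
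All moments are bounded by one, so $\varrho_N(\nu)-\varrho_N(\nu_1)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are only $t$ colors, so $\varrho_N$ vanishes on $\mathcal D_{t+1}$.
Applying Lemma~\ref{lem:step} for $s=t,t-1,\dots,1$ shows that the single coupling $\nu\in\mathcal D_1$ is null.
But $\varrho_N(\nu)$ is the probability that $|X_1|\ge d$, which tends to one.
This is a contradiction.
\end{proof}

\section{Consequences for bounds on the chromatic number} \label{sec:cons}

Theorem~\ref{thm:upper} limits the speed of convergence of the hierarchy on every graph.

\begin{corollary}
If $\Psi_t(G)=\chi(G)$, then $t\ge\chi(G)/(C\chi_f(G))$.
In particular, certifying $\chi(K(3d,d))=d+2$ requires level at least $(d+2)/(3C)$.
\end{corollary}

Together, the two theorems determine the order of the level that excludes $k$ colors on large Kneser graphs.

\begin{corollary}
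Let $0<\gamma<1/2$ and $k\ge1$, and let $N$ be sufficiently large in terms of $\gamma$ and $k$.
The smallest $t$ with $\Psi_t(K(N,\lfloor\gamma N\rfloor))>k$ satisfies $\gamma k/(2C)\le t\le k$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:lower}.
For large $N$ we have $\chi_f\le2/\gamma$, so Theorem~\ref{thm:upper} gives $k<2Ct/\gamma$.
\end{proof}

Finally we return to the relaxations in~\cite{KSV}.
These are the generalized $\vartheta$- and $\vartheta'$-numbers $\vartheta_k$ and $\vartheta'_k$, the matrix lifting bound $\theta_k^3$, and the vector lifting bounds $\theta^2_k$ and $\theta^1_k$.
The last one can be strengthened by boolean quadric polytope inequalities on two and three variables.

\begin{corollary}
The lower bound on $\chi(G)$ obtained from any of these relaxations is at most $\Psi_3(G)\le3C\chi_f(G)$.
\end{corollary}
\begin{proof}
Let $\Psi_3(G)\le k\le n$, and take $L\in\cL_3([k])$ with $L(D_v)=0$ for all $v$.
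The matrix with entries $L(x_{v,c}x_{v',c'})$ satisfies the semidefinite constraint and the equations of the vector lifting relaxation.
Each linear inequality of $\theta_k^1$, and each added inequality, has the form $L(f)\ge0$ for a nonnegative function $f$ of at most three vertices.
It holds because $\sqrt f\in\cP_3$.
So the strengthened bound $\theta_k^1$ equals $n$.
The others are at least as large, since $\theta^1_k\le\theta_k^2\le\theta_k^3\le\vartheta'_k\le\vartheta_k$.
The inequality $\theta_k^3\le\vartheta_k'$ is due to Coutinho and Higino~\cite[Theorem~4.2]{CH}, and the remaining ones are in~\cite{KSV}.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

At level $t$ of the Lasserre hierarchy, modelling all color classes jointly improves the bound for a single color class by a factor of at most $O(t)$, see Theorem~\ref{thm:upper}.
Large Kneser graphs attain this order, even against the exact fractional chromatic number, see Theorem~\ref{thm:lower}.

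Three questions remain open.
First, the constants $1/2$ and $10^{33}$ in~\eqref{eq:main} are far apart.
Second, our examples with ratio $\Omega(t)$ have bounded fractional chromatic number.
We do not know whether this ratio persists when $\chi_f(G)$ is much larger than $t$.
Third, the proof of Theorem~\ref{thm:lower} gives no explicit value of $N_0$.
If $N_0$ could be taken linear in $t$, then a level logarithmic in the number of vertices would certify the chromatic number of $K(3d,d)$ up to a constant factor.

\end{document}
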